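# A Short Proof of Correctness for Causal Search Among Latent Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When the variables of interest are seen only through indicators, a causal search has to decide which of them are conditionally independent without observing any of them. Spirtes (1996) gave an algorithm that does so. It discards indicators until the remainder pass certain one factor tests, and then answers questions about the latent variables by comparing nested models. His main theorem (his section 3.4) says that for linear models the output in the large sample limit contains the true structure with probability 1. There is a companion statement for discrete models.

This paper gives a short proof of that theorem. The hard step is the passage from tetrad equations among indicators to conclusions about latent variables. Spirtes adapts that step, without proof, from Spirtes, Glymour and Scheines (1993) and Scheines (1993). The standard tool for steps of this kind is the tetrad representation theorem of the former work, which characterizes vanishing tetrads by treks and choke points. Shafer, Kogan and Spirtes (1993) simplified its proof. Sullivant, Talaska and Draisma (2010) derived it from the Cauchy–Binet formula, the Gessel–Viennot–Lindström lemma and Menger's theorem. Having any of these proofs, one must still locate the choke point in the graph.

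The proof below uses no treks or choke points. It rests on one observation: *changing the coefficients on edges out of L adds a multiple of L to every variable, and so leaves all partial covariances given L unchanged.* The tetrad equations then become identities in three free real variables, and setting one of these to zero gives what is needed.

The closest earlier arguments are those of Silva, Scheines, Glymour and Spirtes (2003, 2006) and Silva and Scheines (2005). They infer separation by latent variables from tetrad equations, and the idea of treating those equations as polynomial identities in the coefficients is already in that work. They address the harder problem in which the assignment of indicators to latents is unknown, and they assume that no measured variable causes a latent one. That assumption is not made here. The recovery of loadings from three indicators is classical (Anderson and Rubin, 1956; Bollen, 1989), and the argument from nested models is Spirtes's.

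Section 2 fixes notation, and section 3 states the algorithm and the main theorem. Sections 4, 5 and 6 treat the three parts of the algorithm. Section 5 also identifies a gap in the original argument, which the new proof closes. All proofs are in the Appendix.

## 2. DAG Models and Generic Parameters

Let $G$ be a directed acyclic graph (DAG) whose vertices are divided into measured variables $\mathbf M$, latent variables of interest $\mathbf L$, and other variables $\mathbf O$. Each $X\in\mathbf M$ has a designated parent $\ell(X)\in\mathbf L$, of which it is an **indicator**. The edges are otherwise unrestricted. $G$ is **almost pure** if each $X\in\mathbf M$ is d-separated by $\ell(X)$ from all remaining members of $\mathbf M\cup\mathbf L$. D-separation is the usual graphical criterion for $G$ to entail a conditional independence (Pearl, 1988).

A **linear parameterization** gives each edge a real coefficient and each error a positive variance, in the equations

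$$V=\sum_{U\to V}\lambda_{UV}U+\varepsilon_V$$

with independent errors. The covariance matrix $\Sigma=(\sigma_{UV})$ of all the variables is positive definite, and its entries are polynomials in the parameters. Write $\rho_{UV}$ for a correlation, $\rho(A,B.\mathbf Q)$ for a partial correlation, and $a_X$ for the correlation of $X$ with $\ell(X)$.

A parameterization is **generic** if every minor of $\Sigma$ that vanishes there vanishes in all linear parameterizations. There are finitely many minors, and the zeros of a nonzero polynomial have Lebesgue measure zero, so almost every parameterization is generic. In a generic parameterization $a_X\ne0$, and any two indicators $X,Y$ of one latent $L$ are correlated. Indeed, the covariances in question are nonzero when $\lambda_{LX}=\lambda_{LY}=1$ and all other coefficients are zero.

A set of variables has a **one factor model** if its covariance matrix is $D+cc^{T}$ for a vector $c$ and a positive diagonal matrix $D$. Four such variables satisfy the **tetrad equations**

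$$\sigma_{YZ}\sigma_{XW}=\sigma_{XZ}\sigma_{YW}=\sigma_{XY}\sigma_{ZW},\tag{1}$$

since each product is $c_Xc_Yc_Zc_W$. These equations say that certain $2\times2$ minors vanish, and they may equally be written with correlations. A **3×1 foursome** consists of three indicators of one latent and one indicator of another.

The following standard fact will be used.

**Fact 1** (Spirtes, Glymour and Scheines, 1993): For distinct vertices $A,B$ outside a set $\mathbf Q$, $\rho(A,B.\mathbf Q)=0$ in all linear parameterizations if and only if $\mathbf Q$ d-separates $A$ from $B$.

## 3. The Algorithm

### 3.1 The Input and Output

The user supplies data on $\mathbf M$, the assignment $\ell$, and the family of distributions, which is either linear or discrete with given numbers of latent categories. The user may add background knowledge, and may assert that $\mathbf L$ is causally sufficient. The output represents a set of causal structures for the latent variables.

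### 3.2 The Steps

1. Delete indicators until the remainder pass the one factor tests. In the linear case this means that every remaining 3×1 foursome has a one factor model. The rule for choosing deletions plays no part in the proof. From here on $\mathbf M$ denotes the survivors, and deleted indicators belong to $\mathbf O$.
2. Run the PC algorithm on $\mathbf L$ if causal sufficiency is asserted, and the FCI algorithm otherwise. Answer each question of the form "is $A$ independent of $B$ given $\mathbf Q$?" by the test of section 6.

As in Spirtes (1996), in the **large sample limit** all decisions are computed from the population distribution.

### 3.3 Correctness

**Theorem 1:** In the linear case, assume that:

1. what the user supplies is true;
2. the Causal Markov Condition holds, so that d-separation in the causal DAG implies conditional independence;
3. the Causal Faithfulness Condition holds, so that the converse is also true;
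4. $G$ has positive prior probability, and the prior on its linear parameters is absolutely continuous with respect to Lebesgue measure;
5. at least three indicators of each latent survive step 1.

Then, with probability 1, the output in the large sample limit contains the true structural DAG.

In the discrete case the output contains the true structural DAG if 1–3 hold, $G$ is almost pure after step 1, and the models $Test'$ of section 6 are identified.

The last proviso is the standing assumption of Spirtes's section 6.3.

## 4. The PC and FCI Algorithms

These two searches are subroutines whose only access to the data is through the answers to their questions. The **true structural DAG** is the causal DAG over $\mathbf L$ when $\mathbf L$ is causally sufficient, and otherwise the causal DAG over a causally sufficient set containing $\mathbf L$. As in the original proof, the subroutines enter only through the following fact.

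**Fact 2** (Spirtes, Glymour and Scheines, 1993, chapters 5 and 6): Assume the Causal Markov and Faithfulness Conditions, correct background knowledge, and, for PC, causal sufficiency. If every conditional independence question is answered correctly, then the true causal DAG is among those represented by the output of PC or FCI.

It remains to show that the answers are correct.

## 5. Purification

Call a linear parameterization **purified** if it is generic, $\mathbf L$ has at least two members, each latent has at least three indicators, and every 3×1 foursome satisfies (1). Call a latent **isolated** if it is uncorrelated with every other member of $\mathbf L$.

**Theorem 2:** In a purified parameterization, distinct $X,Y\in\mathbf M$ satisfy

$$\rho_{XY}=a_X\,a_Y\,\rho_{\ell(X)\ell(Y)},\tag{2}$$

except possibly when they are indicators of the same isolated latent.

The exception is real. Take two independent latents $A$ and $B$ with three indicators each, and with all loadings and error variances near 1. Add an edge $A_1\to A_2$ with a small coefficient. Three variables have a one factor model whenever $0<\sigma_{XY}\sigma_{XZ}/\sigma_{YZ}<\sigma_{XX}$ for each choice of $X$, and both triples satisfy these strict inequalities. An indicator of the other latent can be included with loading zero. So on an open set of parameters step 1 deletes nothing, although $G$ is not almost pure.

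The claim in Spirtes's section 5.4, that indicators passing the tests are almost pure with probability 1, therefore fails for isolated latents. The present proof does not use that claim. His Theorem 1, which quantifies over all parameterizations, is correct. It is not needed for the main theorem, but it follows with a few more lines.

**Corollary:** Suppose there are at least two latents, each with at least three indicators. Then $G$ is almost pure if and only if every 3×1 foursome has a one factor model in every linear parameterization.

## 6. Testing the Latent Variables

### 6.1 The Test

Fix distinct latents $A,B$ and a set $\mathbf Q$ of other latents, and let $\mathbf S=\mathbf Q\cup\{A,B\}$. The model $Test'$ consists of a complete DAG on $\mathbf S$, in the order $\mathbf Q,A,B$, together with an edge from each member of $\mathbf S$ to each of its indicators. The model $Test$ omits the edge $A\to B$. The test answers "independent" when $Test$ fits as well as $Test'$, that is, when some best fit of $Test'$ belongs to $Test$.

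In the linear case let $C$ be the population correlation matrix of the indicators of $\mathbf S$, and let $\Phi$ be that of $\mathbf S$ itself. With the latents scaled to unit variance, a fit of $Test'$ consists of loadings $b_X$, error variances $d_X$, and a correlation matrix $\Psi$ on $\mathbf S$. It gives the indicators the covariance matrix $\Gamma$, where

$$\Gamma_{XY}=b_Xb_Y\Psi_{\ell(X)\ell(Y)}\quad(X\ne Y),\qquad \Gamma_{XX}=b_X^2+d_X.\tag{3}$$

Every positive definite $\Psi$ occurs, as one sees by regressing each latent on its predecessors. The coefficient on $A\to B$ is then zero, so that the fit belongs to $Test$, exactly when $\Psi$ gives $A$ and $B$ zero partial correlation given $\mathbf Q$. Limits of parameterizations, with $\Psi$ singular or some $d_X=0$, are admitted as fits so that optima are attained.

If $Test'$ can reproduce $C$, its best fits are those with $\Gamma=C$, however discrepancy is measured. This is the only situation Spirtes considers. An isolated latent with four or more indicators can make an exact fit impossible. A measure of discrepancy must then be specified, and we take the usual maximum likelihood one,

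$$F(C,\Gamma)=\operatorname{tr}(C\Gamma^{-1})-\log\det(C\Gamma^{-1})-\dim C,$$

with $F=\infty$ for singular $\Gamma$. The data are not assumed to be normal.

### 6.2 Correctness

**Theorem 3:** In a purified parameterization $Test'$ has a best fit, and every best fit has $\Psi=\Phi$ up to changes of sign of the latents. Hence the test answers "independent" if and only if $\rho(A,B.\mathbf Q)=0$.

This also justifies the variant, credited by Spirtes to Scheines, which computes the partial correlation directly from the fitted $\Psi$.

The next theorem combines Spirtes's Theorems 3 and 4. Only its discrete half is needed for Theorem 1. $Test'$ is **identified** if all parameterizations that reproduce the measured marginal agree on the marginal of $\mathbf S$, up to changes of sign or relabelings of categories. In the linear case a marginal means a correlation matrix.

**Theorem 4:** Let $G$ be almost pure, with any linear or discrete parameterization, and let $Test'$ be identified. Then $Test$ can reproduce the measured marginal if and only if $\rho(A,B.\mathbf Q)=0$ (linear case), or $A$ is independent of $B$ given $\mathbf Q$ (discrete case).

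## 7. Conclusion

The correctness of the algorithm does not require a graphical theory of vanishing tetrads. The user names three children of each latent, and the coefficients on those three edges give enough freedom to read the needed partial covariances directly from the tetrad equations. Beyond the presence of these edges, that step uses only the acyclicity of the graph. Cross loadings, hidden common causes, edges between indicators and edges from indicators to latents are therefore all covered by one calculation.

## Appendix

**Lemma 1:** Let $X,Y,Z$ be distinct children of a vertex $L$ in a DAG, and let $W$ be any fifth vertex. Write $r_{UV}=\sigma_{UV}-\sigma_{UL}\sigma_{VL}/\sigma_{LL}$ for partial covariance given $L$. If (1) holds in every linear parameterization, then in every linear parameterization

$$r_{XW}=r_{YW}=r_{ZW}=0\qquad\text{and}\qquad r_{XY}\,\sigma_{LW}=0.$$

Proof. Start from any parameterization, and add $\delta_X,\delta_Y,\delta_Z$ to the coefficients on the edges from $L$ to $X,Y,Z$. Put $\delta_V=0$ for all other $V$. By acyclicity $L$ is unchanged. By induction along the graph, each variable $V$ changes by $t_VL$, where

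$$t_V=\delta_V+\sum_{U\to V}\lambda_{UV}t_U .$$

Hence no $r_{UV}$ changes. Choosing the three increments in causal order, we can give $t_X,t_Y,t_Z$ any values.

Let $x,y,z,w$ be the covariances of $X,Y,Z,W$ with $L/\sqrt{\sigma_{LL}}$. Then $(x,y,z)$ ranges over all of $\mathbb R^3$, $w$ is an affine function of $(x,y,z)$, and the $r$'s are constants. Substitute $\sigma_{XY}=xy+r_{XY}$ and its analogues into (1). The term $xyzw$ is common to the three products. The terms containing only $r$'s also agree, as we see at $x=y=z=0$. What remains is

$$r_{XW}\,yz+r_{YZ}\,xw\;=\;r_{YW}\,xz+r_{XZ}\,yw\;=\;r_{ZW}\,xy+r_{XY}\,zw.\tag{4}$$

At $x=0$ this reads

$$r_{XW}\,yz=r_{XZ}\,yw=r_{XY}\,zw.$$

If $r_{XW}\neq0$, it follows that $r_{XZ}\,y=r_{XY}\,z\ne0$ whenever $yz\ne0$. This cannot hold at both $(y,z)=(1,1)$ and $(1,-1)$. So $r_{XW}=0$, and by symmetry $r_{YW}=r_{ZW}=0$.

Now (4) gives $(r_{XZ}\,y-r_{XY}\,z)\,w=0$ on all of $\mathbb R^3$. One of the two factors is the zero polynomial, so $r_{XY}=0$ or $\sigma_{LW}=0$. Q.E.D.

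**Theorem 2:** In a purified parameterization, (2) holds for distinct $X,Y\in\mathbf M$, except possibly when they are indicators of the same isolated latent.

Proof. By genericity, tetrad equations that hold in the given parameterization hold in all, so Lemma 1 applies to them.

Let $X,Y,Z$ be three indicators of $L$, and let $W$ be an indicator of another latent $K$. Apply Lemma 1 at $K$, to three of its indicators including $W$, with $X$, $Y$ or $Z$ as the extra vertex. This gives

$$\rho_{XW}=a_W\rho_{XK},\qquad\rho_{YW}=a_W\rho_{YK},\qquad\rho_{ZW}=a_W\rho_{ZK}.\tag{5}$$

Substitute (5) into the tetrad equations for $X,Y,Z,W$ and cancel $a_W\neq0$. The result is the tetrad equations for $X,Y,Z,K$. Lemma 1, now applied at $L$, gives

$$\rho_{XK}=a_X\rho_{LK},\qquad(\rho_{XY}-a_Xa_Y)\,\rho_{LK}=0.\tag{6}$$

The first equation, with (5), is (2) for indicators of different latents. The second gives (2) for two indicators of $L$, provided some $K$ has $\rho_{LK}\ne0$. Q.E.D.

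**Corollary:** With at least two latents, each having at least three indicators, $G$ is almost pure if and only if every 3×1 foursome has a one factor model in every linear parameterization.

Proof. Suppose $G$ is almost pure, and take a foursome containing three indicators of $L$. By Fact 1 its four residuals after regression on $L$ are uncorrelated, which gives a one factor model.

Conversely, suppose the one factor models always exist. Then every generic parameterization is purified. By (5) and (6), an indicator has zero partial covariance, given its own latent, with every other latent and with every indicator of another latent. These are vanishing minors, so they vanish in all parameterizations.

For two indicators $X,Y$ of the same latent, choose a third indicator $Z$ and vary the three coefficients as in Lemma 1. A one factor model has $\sigma_{XY}\sigma_{XZ}\sigma_{YZ}=(c_Xc_Yc_Z)^2$, so for all $x,y,z$,

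$$(xy+r_{XY})(xz+r_{XZ})(yz+r_{YZ})\ge0 .$$

Dividing by $z^2$ and letting $z\to\infty$ gives $xy(xy+r_{XY})\ge0$. Taking $xy=-r_{XY}/2$ forces $r_{XY}=0$. Fact 1 now gives all the d-separations required for almost purity. Q.E.D.

The next lemma needs an argument only when $Test'$ cannot fit exactly, a case the original proof does not treat.

**Lemma 2:** In a purified parameterization $Test'$ has a best fit. In every best fit each isolated latent of $\mathbf S$ has a nonzero loading, and $\Gamma_{XY}=C_{XY}$ unless $X$ and $Y$ are indicators of the same isolated latent.

Proof. If $Test'$ can reproduce $C$, the claims are immediate, because two indicators of one latent are correlated. This includes the case in which no member of $\mathbf S$ is isolated: by Theorem 2, take $b_X=a_X$, $d_X=1-a_X^2$ and $\Psi=\Phi$.

Otherwise fit is measured by $F$. Since $F$ is the sum of $\mu-\log\mu-1$ over the eigenvalues $\mu$ of $C\Gamma^{-1}$, it is nonnegative, vanishes only at $\Gamma=C$, and has compact sublevel sets. Divide the indicators into one block $i\ge1$ for each isolated latent and a block $0$, possibly empty, for the rest. By Theorem 2, $C$ is block diagonal, with blocks $C_i$. For $i\ge1$ let $m_i$ be the minimum of $F(C_i,\cdot)$ over the closed set of matrices $D+cc^T$ with $D$ diagonal and nonnegative. The value $\sum m_i$ is attained by taking $\Psi=\Phi$, fitting block 0 exactly, and using a minimizer on each other block.

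For any nonsingular fit $\Gamma$, let $\Gamma^{(i)}=((\Gamma^{-1})_{ii})^{-1}$, the fitted partial covariance matrix of block $i$ given the other blocks. For $i\geq1$ it has the form $D+s\,bb^T$, where $s\ge0$ is the fitted partial variance of that block's latent. Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks, with equality only if it is block diagonal (Horn and Johnson, 2013, section 7.8). Apply it to $\Gamma^{-1}$. Since the trace term splits over the blocks of $C$, we get

$$F(C,\Gamma)\;\ge\;\sum_{i\ge0}F(C_i,\Gamma^{(i)})\;\ge\;\sum_{i\ge1}m_i .$$

So best fits exist, and they give equality throughout. Thus a best fit is block diagonal, equals $C_0$ on block 0, and attains $m_i$ on each other block.

Finally, zero loadings cannot attain $m_i$. The best diagonal fit to $C_i$ is the identity matrix. Copying one nonzero correlation $\rho$ of $C_i$ into its two places in the identity gives a one factor matrix, and changes $F$ by $\log(1-\rho^2)<0$. Q.E.D.

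**Theorem 3:** In a purified parameterization $Test'$ has a best fit, and every best fit has $\Psi=\Phi$ up to signs. Hence the test answers "independent" if and only if $\rho(A,B.\mathbf Q)=0$.

Proof. Take a best fit, and let $L\in\mathbf S$ be a latent that is not isolated. By Lemma 2, (2) and (3), $b_Xb_Y=a_Xa_Y\ne0$ for every pair of its indicators. For any three of them,

$$b_X^2=\frac{(b_Xb_Y)(b_Xb_Z)}{b_Yb_Z}=a_X^2 .$$

So $b_X=\pm a_X$, with a common sign for all indicators of $L$. Change the sign of $L$, if necessary, to make $b_X=a_X$.

Now take distinct $L,K\in\mathbf S$, with respective indicators $X,W$ whose fitted loadings are nonzero. Then

$$b_Xb_W\Psi_{LK}=a_Xa_W\Phi_{LK}.$$

If neither latent is isolated, the loadings cancel. If one is isolated, the right side is zero, so $\Psi_{LK}=0=\Phi_{LK}$. Thus $\Psi=\Phi$. Signs do not affect the vanishing of a partial correlation, so the fit belongs to $Test$ exactly when $\rho(A,B.\mathbf Q)=0$. Q.E.D.

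**Theorem 4:** If $G$ is almost pure and $Test'$ is identified, then $Test$ can reproduce the measured marginal if and only if $\rho(A,B.\mathbf Q)=0$ (linear case), or $A$ is independent of $B$ given $\mathbf Q$ (discrete case).

Proof. In the discrete case, the chain rule and almost purity give the distribution of $\mathbf S$ and its indicators as

$$P(\mathbf Q)\,P(A\mid\mathbf Q)\,P(B\mid A,\mathbf Q)\prod_XP(X\mid\ell(X)).$$

In the linear case Fact 1 gives $\rho_{XU}=a_X\rho_{\ell(X)U}$ for each indicator $X$ and each other $U\in\mathbf M\cup\mathbf L$. Two applications give (2) without exceptions.

So in both cases some parameterization of $Test'$ reproduces both the measured marginal and the true marginal of $\mathbf S$. If the constraint on $A,B,\mathbf Q$ holds, it can be taken in $Test$. Conversely, a parameterization of $Test$ that reproduces the measured marginal is also one of $Test'$. By identification it has the true marginal of $\mathbf S$, up to signs or labels, and that marginal therefore satisfies the constraint. Q.E.D.

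**Theorem 1:** Under the assumptions of section 3.3, the output in the large sample limit contains the true structural DAG (with probability 1 in the linear case).

Proof. If $\mathbf L$ has one member no question is asked, so suppose it has at least two.

In the linear case, assumption 4 makes the parameterization generic with probability 1. Genericity concerns all minors of $\Sigma$ at once, so it does not depend on which indicators step 1 retains. By the stopping rule of step 1 and assumption 5, the parameterization is then purified. By Theorem 3 the test answers "independent" exactly when $\rho(A,B.\mathbf Q)=0$, that is, when the minor of $\Sigma$ with rows $\{A\}\cup\mathbf Q$ and columns $\{B\}\cup\mathbf Q$ vanishes. By genericity and Fact 1, this happens exactly when $\mathbf Q$ d-separates $A$ from $B$. By assumptions 2 and 3, every answer is therefore correct.

In the discrete case every answer is correct by Theorem 4. In both cases Fact 2 completes the proof. Q.E.D.
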